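\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\avg}{avg}

\title{How Accurate Must Revealed Preferences Be\\ for an AI to Choose Evidence?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent An AI that learns from its principal's choices learns from choices that contain errors. Suppose that a finite decision problem has payoffs in $[0,1]$ and that the principal chooses between pairs of actions, at stated beliefs, with errors that cost at most a known $\eps$. The smallest worst-case loss in choosing among costless experiments is then of order $\sqrt\eps$, uniformly in the numbers of actions and states. An objective that fits the choices perfectly can lose a constant amount, however small $\eps$ is. The optimal order is attained by the consistent objective under which evidence is most valuable. If the AI's actions and the principal's answers have errors that are polynomially small in $\delta/m$, a choice among $m$ experiments can be made with expected loss $\delta$ after about $m/\delta^2$ comparisons. This number is optimal up to logarithmic factors and does not depend on the size of the problem.

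\medskip
\noindent\textit{Keywords:} alignment, revealed preference, value of information, pairwise comparisons, stability, query complexity.
\end{abstract}

\section{Introduction}

An AI agent that investigates before it acts has to know what is worth finding out. \citet{gh} show that watching its principal act need not tell it. Even if the principal's decision is known at every belief, a cautious action can divide the actions into \emph{blocks} whose stakes the decisions do not relate, and the ranking of experiments can depend on the missing relation. Their remedy is to ask the principal to choose between two mistakes. With $K$ blocks, $K-1$ exact indifferences of this kind complete the record.

No designer has exact indifferences. People get close calls wrong, they understand a stated belief only roughly, and a model trained to imitate them adds errors of its own. Nor can a designer ask one question for each block when every possible answer of a language model may be a block. Whether revealed preferences are enough in practice therefore turns on a quantitative question. How accurate, and how numerous, must the principal's choices be for an AI to gather nearly the right evidence?

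There is reason to expect a discouraging answer. A choice between two actions says which is better and not by how much. Magnitudes have to be inferred from the beliefs at which choices switch, this inference can be arbitrarily ill-conditioned, and its errors can accumulate along a chain of actions. Indeed, we show that an objective can make every choice between two actions almost perfectly and still forgo almost all the value of evidence.

Our main result is that imperfect choices nevertheless contain what the AI needs, in finite problems of every size. Normalize payoffs to $[0,1]$ and suppose that no recorded choice between two actions costs the principal more than $\eps$. The payoff functions consistent with such a record can be far apart. But their valuations of evidence all lie within a constant times $\sqrt\eps$ of multiples of a single valuation, and this valuation belongs to the consistent payoff function under which evidence is worth the most. A designer who installs that function loses at most a constant times $\sqrt\eps$ on every menu of costless experiments. No method has a better order of loss in the worst case.

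\subsection{An example}\label{sec:example}

We adapt the server example of \citet{gh}. A file is malicious, critical or routine, and the AI can delete it, keep it under watch or archive it. The firm's payoffs, less the constant $1/2$, are as follows, where $\alpha,\beta\in[0,1/2]$.
\begin{center}
\begin{tabular}{@{}lccc@{}}
\toprule
 & malicious & critical & routine\\
\midrule
delete & $\alpha$ & $-1/2$ & $-1/2$\\
keep & $0$ & $\beta$ & $-\beta$\\
archive & $0$ & $-\beta$ & $\beta$\\
\bottomrule
\end{tabular}
\end{center}
Call this payoff function $V_{\alpha,\beta}$. The three states are equally likely, and the AI can run one test. A \emph{scan} reveals whether the file is malicious, and it is worth $\alpha/3$. A \emph{usage check} reports ``critical'' or ``routine,'' truthfully for a legitimate file and by a coin toss for a malicious one, and it is worth $2\beta/3$.

Let the firm have $\alpha=1/1000$ and $\beta=1/2$, so that the usage check is a thousand times as valuable as the scan. Now consider an objective with the same $\alpha$ and with $\beta=1/4000$. It chooses between keeping and archiving exactly as the firm does. It disagrees with the firm about deleting only when the file is almost surely malicious, where the choice hardly matters. No choice that it makes between two actions, at any belief, costs the firm more than $1/1000$. Yet it values the scan at twice the usage check, and so it secures one thousandth of the value of the better test. Caution plays no part here. The three actions tie at an interior belief and form a single block, so exact decisions would identify the firm's ranking of all experiments.

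A designer can avoid this error. The record leaves open whether $\beta$ is large or tiny. If it is large, the usage check is much better, and if it is tiny, neither test matters much. So the designer should proceed as if $\beta$ were large.

Some loss cannot be avoided. A firm with payoffs $V_{\alpha,\beta}$ can choose exactly as one with payoffs $V_{\alpha,0}$ would, at a cost of at most $2\alpha\beta$ per choice. What distinguishes the two firms in the record is thus a \emph{product} of two stakes, whereas what the wrong test costs is a single stake. When $\alpha=\beta$, the firms prefer different tests, errors of order $\alpha^2$ make them indistinguishable, and the wrong test costs $\alpha/3$. This is the source of the square root.

\subsection{Results}

Theorem~\ref{thm:root} shows that no finite problem is worse than this example by more than a constant factor. It assumes only that payoffs lie in $[0,1]$, that every pair of actions is compared along every segment between two extreme beliefs, and that the designer knows a bound $\eps$ on the cost of an error. It needs no genericity condition and no model of the errors. If the principal also compares lotteries over actions, the order of the loss falls to $\eps$ (Proposition~\ref{prop:lottery}).

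Theorem~\ref{thm:count} counts the comparisons needed for one choice among $m$ experiments by an AI that already acts with error at most $\eps$. A number polynomial in $m/\delta$ gives an expected loss of order $\sqrt\eps+\delta$. When $\eps$ is polynomially small in $\delta/m$, an expected loss of $\delta$ takes $m/\delta^2$ comparisons up to logarithmic factors, and no procedure needs a smaller order in the worst case. The numbers of actions, states and blocks do not appear.

Theorem~\ref{thm:train} turns to training in advance. The designer asks randomly drawn questions, a fraction of which may be answered arbitrarily, and selects an objective from a finite class that contains the principal's payoffs. The same rule of selection bounds the average loss over a whole deployment, with a sample whose size depends on the class only through its logarithm.

\subsection{Related literature}

The closest work is \citet{gh}, from which we take the model, the question of choosing evidence and the idea of choices between mistakes. Their identification results concern exact records and payoffs in general position. Their bounds on the loss concern objectives that reproduce decisions exactly, and their treatment of noise assumes a logit model. \citet{gs} show that exact rankings of actions at all beliefs determine payoffs up to the usual normalizations, under a diversity condition, and \citet{mu} characterize payoffs with the same best responses. \citet{whitmeyer} works in the opposite direction from ours, recovering a decision problem from exact data on the values of experiments.

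\citet{ce} and \citet{nascimento} prove that representation theorems survive small violations of their axioms. Nascimento's bounds are linear in the violation and apply to alternatives that can be mixed, as actions can in Proposition~\ref{prop:lottery}. In our main results only beliefs are mixed, payoffs cannot be recovered even approximately, and it is the value of evidence that is stable. \citet{be} show that the sample needed to learn expected utility preferences grows with the number of states. Choosing one experiment requires less.

We borrow several tools. Selecting the most favorable consistent hypothesis is the principle of optimism from bandit problems \citep{lr}. There it induces exploration, whereas here it resolves a failure of identification with no further learning. \citet{nr} also select among consistent rewards by favoring large payoff differences. The proof of Theorem~\ref{thm:root} uses a theorem on directed graphs of \citet{cl}, and related kernels of approximate dominance are used in multi-objective optimization by \citet{bjv}. That a triangle forces a common scale is classical in convex geometry \citep{shephard} and is the role of three-way ties in \citet{gh}. Theorem~\ref{thm:count} uses random weights in the manner of the isolation lemma of \citet{mvv} and a lower-bound argument that is standard for bandits \citep{mt}. Theorem~\ref{thm:train} uses the sample compression argument of \citet{lw}.

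\section{Model}

There are finite sets $\Omega$ of states and $A$ of actions. A \emph{payoff function} is a map $W:A\times\Omega\to[0,1]$. For a belief $q$ we write $W(a,q)=\sum_\omega q(\omega)W(a,\omega)$ and $W^*(q)=\max_aW(a,q)$. The principal's payoff function is $V$, which the designer does not know. The AI's beliefs lie in a \emph{range} $Q=\conv X$, where $X$ is a finite set of beliefs. In the leading case $X$ consists of the point masses and $Q$ is the whole simplex.

\paragraph{Evidence.} An \emph{experiment} $E$ at a belief $p\in Q$ has finitely many signals $s$, with probabilities $P(s)$ and posteriors $q_s\in Q$ that average to $p$. Any finite plan for gathering evidence in sequence is an experiment, provided that it stops at beliefs in $Q$. The value of $E$ under $W$ is
\[
I_W(E,p)=\sum_sP(s)W^*(q_s)-W^*(p)\in[0,1].
\]
A \emph{menu} $M$ is a finite set of costless experiments at a common belief $p$. The \emph{loss} from choosing $E\in M$ is $\max_{E'\in M}I_V(E',p)-I_V(E,p)$.

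\paragraph{Acting.} An \emph{acting rule} is a map $\pi:Q\to A$. It is \emph{$\eps$-accurate for $W$} at $q$ if $W(\pi(q),q)\geq W^*(q)-\eps$. An AI that follows a rule that is $\eps$-accurate for $V$ at every belief costs the principal at most $\eps$ in addition to the loss from its choice of evidence.

\paragraph{Records.} A \emph{comparison} is a choice between two actions at a belief in $Q$. It is $\eps$-accurate for $W$ if the expected payoff of the chosen action is at least that of the other, less $\eps$. A \emph{question} consists of two actions and a segment $[x,y]$ of beliefs. An \emph{answer} names one of the two actions at each belief on the segment, and it is $\eps$-accurate if each of these choices is. In the leading case, a question asks how likely one of two states must be for the principal to prefer $a$ to $b$. An answer can be obtained from logarithmically many comparisons (Lemma~\ref{lem:bisect}).

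A \emph{record} contains an answer for every pair of actions and every $x,y\in X$. We write $\cV_\eps$ for the set of payoff functions for which all its answers are $\eps$-accurate, a compact convex set. The assumption $V\in\cV_\eps$ lets the principal decide close calls in any way at all, including intransitively. It covers, for instance, a principal who optimizes at a belief within $\ell_1$-distance $\eps$ of the stated one. The designer knows $\eps$.

\section{What imperfect comparisons reveal}

Let $L(W)=\sup_{E,p}I_W(E,p)$ be the most that evidence can be worth under $W$. An \emph{optimistic fit} is a payoff function that maximizes $L$ over $\cV_\eps$. One exists whenever $\cV_\eps$ is nonempty, because $L$ is continuous.

\begin{theorem}\label{thm:root}
Let $0<\eps\leq1/2$.
\begin{enumerate}[label=(\alph*)]
\item Let $V\in\cV_\eps$ and let $S$ be an optimistic fit. There is $\lambda\in[0,1]$ such that
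\[
\bigl|I_V(E,p)-\lambda\,I_S(E,p)\bigr|\leq112\sqrt\eps
\]
for every experiment $E$ at every $p\in Q$. On every menu, an experiment that is best for $S$ therefore loses at most $224\sqrt\eps$. Moreover, there is an acting rule that is $2\eps$-accurate on $Q$ for every member of $\cV_\eps$.
\item With three states and three actions, there are a record and a menu of two experiments such that every choice from the menu, randomized or not, has an expected loss of at least $\sqrt\eps/9$ for some $V\in\cV_\eps$.
\item With three states and three actions, there are payoff functions $V$ and $S$ such that every comparison that is exactly right for $S$ is $\eps$-accurate for $V$, and yet on some menu the experiment that is best for $S$ loses $(1-\eps)/3$.
\end{enumerate}
\end{theorem}

\noindent Parts (a) and (b) say that, in the worst case, choosing evidence to within $\delta$ requires comparisons that are accurate to order $\delta^2$, and that this accuracy is enough. Part (c) says that the rule of selection matters. The choices of $S$ there form a record that the principal could have given, and $S$ fits it perfectly.

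The proof of part (a) must deal with two obstacles. A comparison of two actions says little about their stakes when one nearly dominates the other, since the switch then lies near the edge of the range. And information passed along a chain of actions deteriorates with its length. One step removes both. We find a set of actions in which no action nearly dominates another and from which the principal can always choose almost optimally. Every two members of this set are compared informatively, so each is tied to one reference pair by a single triangle. If ``nearly'' means within $\gamma$, discarding the other actions costs order $\gamma$ and measuring the remaining stakes costs order $\eps/\gamma$. The two costs balance at $\gamma$ of order $\sqrt\eps$.

\paragraph{Paying for evidence.} Costly evidence requires one further number. Let $E^\circ$ be an experiment at $p^\circ$ that attains $L(S)$. One exists because splitting posteriors into points of $X$ never lowers a value. Suppose that the designer learns $I_V(E^\circ,p^\circ)$, the most that the principal would pay for this experiment, and sets $\hat\lambda=I_V(E^\circ,p^\circ)/L(S)$, or $\hat\lambda=0$ if $L(S)=0$. Part (a) gives $|\hat\lambda-\lambda|L(S)\leq112\sqrt\eps$, so $\hat\lambda I_S$ prices every experiment at every belief to within $224\sqrt\eps$.

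\paragraph{Lotteries.} The square root comes from restricting the options to definite actions.

\begin{proposition}\label{prop:lottery}
Let the record also contain answers for all pairs of lotteries over actions, and let $\cV_\eps$ consist of the payoff functions for which these too are $\eps$-accurate. Then Theorem~\ref{thm:root}(a) holds with $360\eps$ in place of $112\sqrt\eps$, and so with a loss of at most $720\eps$. No method guarantees an expected loss below $\eps/12$.
\end{proposition}

\noindent Intuitively, a lottery can dilute a large stake until it is comparable with a small one. Without lotteries the dilution must be done by the belief, which shrinks the other stakes in the unlikely states as well.

\section{How many comparisons are enough}

A complete record grows with the problem. Suppose instead that the AI already has an acting rule $\pi$, learned perhaps from demonstrations, and faces one menu. A \emph{procedure} knows $\pi$, the menu and $\eps$. It poses comparisons one after another, possibly at random, and then selects an experiment.

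\begin{theorem}\label{thm:count}
There is an absolute constant $C$ with the following properties. Let the menu have $m\geq2$ experiments, let $0<\delta\leq1/100$ and $0\leq\eps\leq1/2$, and let $\pi$ and every comparison be $\eps$-accurate for $V$.
\begin{enumerate}[label=(\alph*)]
\item Some procedure poses at most $(m/\delta)^C$ comparisons and has an expected loss of at most $C(\sqrt\eps+\delta)$.
\item If $\eps\leq(\delta/m)^C$, some procedure poses at most $Cm\delta^{-2}\log^2(m/\delta)$ comparisons and has an expected loss of at most $\delta$.
\item Even if $\eps=0$, a procedure whose expected loss is at most $\delta$ in every problem poses at least $m/(C\delta^2)$ comparisons in the worst case.
\end{enumerate}
\end{theorem}

\noindent Exact identification takes $K-1$ indifferences \citep[Proposition~1]{gh}. Theorem~\ref{thm:count} says that the cost of a nearly correct choice does not grow with $K$ at all. The lower bound in part (c) is proved for a procedure that is told the numerical payoffs of the two actions in each comparison. Under the accuracy assumed in part (b), the worst-case number of binary choices is therefore within logarithmic factors of the number of cardinal reports that would be needed.

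The procedure in part (b) draws posteriors from each experiment and builds a ruler with which to measure what is gained at each. The origin of the ruler is the action that is best, among those the AI would take at the sampled posteriors, at a \emph{random} mixture of these posteriors. The randomness ensures that an action that gains appreciably on the origin at its own posterior loses detectably to it at the mixture, so that there is a switch to locate. The unit of the ruler is approximately the largest gain in the sample. Each other gain is then measured against it with nine questions.

\section{Training on a sample}

A designer would usually prefer to ask its questions before deployment, and must expect some answers to be simply wrong. A \emph{deployment} is a distribution with finite support over pairs $(p,M)$, where $M$ is a menu of $m$ experiments at $p$, one of them uninformative. Let $\mu$ be the distribution of the belief obtained by drawing $(p,M)$, then an experiment uniformly from $M$, and then its posterior. Let $\bar L(W)=\E\max_{E\in M}I_W(E,p)$.

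Fix an acting rule $\pi$. To generate an \emph{observation}, draw $q_1,\dots,q_4$ independently from $\mu$, choose one of the six pairs $\{k,l\}$ of indices uniformly, and ask the question with the actions $\pi(q_1)$ and $\pi(q_2)$ and the segment $[q_k,q_l]$. The answer is drawn from a distribution that depends only on the question. A payoff function $W$ \emph{fits} the observation if the answer is $\eps$-accurate for $W$ and $\pi$ is $\eps$-accurate for $W$ at $q_1$.

\begin{theorem}\label{thm:train}
There is an absolute constant $C$ with the following property. Let $\eps,\eta\in(0,1/2]$, let $V$ belong to a finite class $\cF$ of payoff functions, and let $V$ fit an observation with probability at least $1-\eta$. Draw $n\geq C\eta^{-1}\log(|\cF|/\eta)$ independent observations. Let $S$ maximize $\bar L$ among the members of $\cF$ that fit all but at most $2\eta n$ of them, with $S$ arbitrary if there is none. An AI that chooses experiments that are best for $S$ has an expected loss, over the sample and the deployment, of at most
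\[
Cm\bigl(\sqrt\eps+\eta^{1/4}\log(1/\eta)\bigr).
\]
\end{theorem}

\noindent The options in these questions are actions that the AI would take in \emph{other} cases, and the beliefs mix two cases. They can therefore remain choices between mistakes even when the AI no longer makes any. This distinguishes them from comparisons of an AI's responses to a single case, which \citet{gh} show cease to inform about relative stakes once its decisions are right.

\section{What designers can do}

Table~\ref{tab:records} compares three records. The results suggest three practices. A designer should compare actions across cases, at beliefs that mix the cases. It should not take accuracy on comparisons as a certificate that a reward model values evidence correctly (Theorem~\ref{thm:root}(c)). And among the bounded objectives that explain the data to within the principal's margin of error, it should select the one under which evidence is most valuable. That objective is used to choose evidence. Actions follow the acting rule.

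\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Record & Order of the loss & Source\\
\midrule
Decisions, even exact ones & constant & \citet{gh}\\
$\eps$-accurate choices between actions & $\sqrt\eps$ & Theorem~\ref{thm:root}\\
$\eps$-accurate choices between lotteries & $\eps$ & Proposition~\ref{prop:lottery}\\
\bottomrule
\end{tabular}
\caption{The smallest worst-case loss in choosing costless evidence, over all finite problems with payoffs in $[0,1]$.}
\label{tab:records}
\end{table}

\section{Conclusion}

Choices between actions remain enough for choosing evidence when they are imperfect and finite in number, provided that the designer selects the right objective from those that explain them. The accuracy that they need is the square of the accuracy that is wanted, whatever the size of the problem.

The results have limits. Losses are measured against the range of payoffs, so the bounds say little when all evidence is worth less than $\sqrt\eps$ of that range, and we have not optimized the constants. An optimistic fit maximizes a convex function, and we make no claim that it can be computed efficiently. We do not know whether the number of comparisons in Theorem~\ref{thm:count}(b) suffices at the accuracy of Theorem~\ref{thm:count}(a), or whether the exponent $1/4$ in Theorem~\ref{thm:train} is the best possible.

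\appendix
\section{Proofs}

\paragraph{Notation.} Given payoff functions $V$ and $S$ and actions $a$ and $b$, let
\[
g_{ab}(q)=V(a,q)-V(b,q),\qquad e_{ab}(q)=S(a,q)-S(b,q),
\]
and let $w_{ab}=(g_{ab}+e_{ab})/2$ and $d_{ab}=(g_{ab}-e_{ab})/2$. For $\theta\in[-1,1]$, put $t=(1-\theta)/2\in[0,1]$ and define the \emph{residual}
\begin{equation}\label{eq:residual}
r_{ab}=d_{ab}-\theta w_{ab}=t\,g_{ab}-(1-t)\,e_{ab}.
\end{equation}
These functions are affine in the belief, take values in $[-1,1]$ and add up along chains of actions, as in $r_{ac}=r_{ab}+r_{bc}$. We call $V$ and $S$ \emph{$\eps$-compatible} if there are no $a,b\in A$ and $q\in Q$ with $g_{ab}(q)>\eps$ and $e_{ab}(q)<-\eps$.

We use the following theorem of \citet{cl}. \emph{Every finite directed graph without loops has a set $B$ of vertices such that no arc joins two members of $B$ and every vertex can be reached from $B$ by a directed path of at most two arcs.}

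\subsection*{Compatible payoff functions}

\begin{lemma}\label{lem:compatible}
Any two members of $\cV_\eps$ are $\eps$-compatible. If $V$ and $S$ are $\eps$-compatible, then
\begin{equation}\label{eq:contract}
|d_{ab}(q)|\leq|w_{ab}(q)|+\eps\qquad\text{for all }a,b\in A\text{ and }q\in Q.
\end{equation}
\end{lemma}

\begin{proof}
The image of $Q$ under $q\mapsto(g_{ab}(q),e_{ab}(q))$ is the convex hull in the plane of the image of $X$. Suppose that it meets the quadrant $(\eps,\infty)\times(-\infty,-\eps)$. Starting at a common point, move in the direction $(1,-1)$ to the last point of the hull. This point is in the quadrant and on the boundary of the hull, so it is the image of a belief $z$ on a segment between two points of $X$. If the record names $a$ at $z$, it is not $\eps$-accurate for $S$, and if it names $b$, it is not $\eps$-accurate for $V$. This proves the first statement.

For the second, $|d_{ab}|\leq|w_{ab}|$ unless $g_{ab}$ and $e_{ab}$ have strictly opposite signs, and then $|d_{ab}|-|w_{ab}|=\min\{|g_{ab}|,|e_{ab}|\}\leq\eps$.
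\end{proof}

\begin{lemma}\label{lem:pair}
Let $V$ and $S$ be $\eps$-compatible, and let $w_{ab}$ take a value above $\gamma>0$ and a value below $-\gamma$ on $Q$. There is $\theta_{ab}\in[-1,1]$ with $|d_{ab}-\theta_{ab}w_{ab}|\leq\eps(1+2/\gamma)$ on $Q$.
\end{lemma}

\begin{proof}
Drop the subscripts. Where $w(x)\neq0$, let $J(x)$ be the closed interval with center $d(x)/w(x)$ and radius $\eps/|w(x)|$. It meets $[-1,1]$ by \eqref{eq:contract}. If $w(x)>0>w(y)$, applying \eqref{eq:contract} at the point of $[x,y]$ where $w$ vanishes gives
\[
\bigl|\,|w(y)|\,d(x)+w(x)\,d(y)\bigr|\leq\eps\bigl(w(x)+|w(y)|\bigr).
\]
Dividing by $w(x)|w(y)|$ shows that $J(x)$ meets $J(y)$.

Choose $x^+$ and $x^-$ with $w(x^+)>\gamma$ and $w(x^-)<-\gamma$. The intervals $J(x^+)$, $J(x^-)$ and $[-1,1]$ meet in pairs, so they have a common point $\theta_{ab}$. If $w(q)\neq0$, then $J(q)$ meets $J(x^+)$ or $J(x^-)$, each of which contains $\theta_{ab}$ and has length at most $2\eps/\gamma$. Hence $|d(q)/w(q)-\theta_{ab}|\leq\eps/|w(q)|+2\eps/\gamma$, and we multiply by $|w(q)|\leq1$. If $w(q)=0$, the bound follows from \eqref{eq:contract}.
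\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:key}
Let $\eps>0$ and let $V$ and $S$ be $\eps$-compatible. There are $t\in[0,1]$ and $b\in A$ such that the function
\begin{equation}\label{eq:psi}
\psi_{t,b}(q)=t\bigl[V^*(q)-V(b,q)\bigr]-(1-t)\bigl[S^*(q)-S(b,q)\bigr]
\end{equation}
satisfies $|\psi_{t,b}|\leq14\sqrt\eps$ on $Q$.
\end{lemma}

\begin{proof}
Since $|\psi_{t,b}|\leq1$, we may assume that $\sqrt\eps\leq1/14$. Let $\gamma=2\sqrt\eps$ and $\tau=\eps(1+2/\gamma)=\eps+\sqrt\eps$.

\emph{Step 1: thinning the actions.} Draw an arc from $a$ to $c\neq a$ if $w_{ca}\leq\gamma$ throughout $Q$, and let $B$ be the set given by the theorem of Chv\'atal and Lov\'asz. Adding along a path of at most two arcs shows that every action $u$ has some $c\in B$ with $w_{uc}\leq2\gamma$ on $Q$. For distinct $a,c\in B$ there is no arc in either direction, so Lemma~\ref{lem:pair} gives $\theta_{ac}\in[-1,1]$ with $|d_{ac}-\theta_{ac}w_{ac}|\leq\tau$ on $Q$.

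\emph{Step 2: a common scale.} If $B$ has one member, call it $b$ and let $\theta=0$. Otherwise choose $a,b\in B$ and $x_0\in Q$ to maximize $w_{ab}(x_0)$, call the maximum $R$, and let $\theta=\theta_{ab}$, so that $|r_{ab}|\leq\tau$. Fix $q\in Q$, and let $c$ maximize $(V+S)(\cdot,q)$ over $B$. We claim that
\begin{equation}\label{eq:five}
|r_{cb}(q)|\leq5\tau.
\end{equation}
This is immediate if $c$ is $b$ or $a$. Otherwise let $\chi_a=\theta_{ca}-\theta$ and $\chi_b=\theta_{cb}-\theta$. On $Q$, the residual $r_{ca}$ is within $\tau$ of $\chi_aw_{ca}$, and $r_{cb}$ is within $\tau$ of $\chi_bw_{cb}$. Because $r_{cb}-r_{ca}=r_{ab}$,
\begin{equation}\label{eq:triangle}
|\chi_bw_{cb}-\chi_aw_{ca}|\leq3\tau\quad\text{on }Q.
\end{equation}
By the choice of $c$, both $w_{ca}(q)$ and $w_{cb}(q)$ lie in $[0,R]$.

If $\chi_a\chi_b\leq0$, the two terms of \eqref{eq:triangle} do not cancel at $q$, so $|\chi_b|w_{cb}(q)\leq3\tau$. If $\chi_a\chi_b>0$, evaluate \eqref{eq:triangle} at $x_0$. The numbers $w_{cb}(x_0)$ and $w_{ac}(x_0)=-w_{ca}(x_0)$ sum to $R$ and are each at most $R$, so both are nonnegative. It follows that $\min\{|\chi_a|,|\chi_b|\}\,R\leq3\tau$. In either case $|r_{cb}(q)|\leq4\tau$ or $|r_{ca}(q)|\leq4\tau$, and each implies \eqref{eq:five}.

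\emph{Step 3: restoring the other actions.} By Step~1 and the choice of $c$, every action $u$ has $w_{uc}(q)\leq2\gamma$. By \eqref{eq:contract}, both $g_{uc}(q)$ and $e_{uc}(q)$ are at most $w_{uc}(q)+|w_{uc}(q)|+\eps\leq4\gamma+\eps$. So $V^*(q)-V(c,q)$ and $S^*(q)-S(c,q)$ lie in $[0,4\gamma+\eps]$. With \eqref{eq:residual} and \eqref{eq:five},
\[
|\psi_{t,b}(q)|\leq5\tau+4\gamma+\eps=13\sqrt\eps+6\eps\leq14\sqrt\eps.\qedhere
\]
\end{proof}

Lemma~\ref{lem:key} says nothing about $V$ when $t$ is close to zero. Optimism deals with that case.

\begin{lemma}\label{lem:select}
Let $u$ and $v$ be bounded nonnegative functions on a set, with $|tu-(1-t)v|\leq\kappa$ for some $t\in[0,1]$ and with $\sup v\geq\sup u$. Then $|u-\lambda v|\leq4\kappa$ for some $\lambda\in[0,1]$.
\end{lemma}

\begin{proof}
If $t\geq1/2$, take $\lambda=(1-t)/t$. If $t<1/2$, then $(1-t)\sup u\leq(1-t)\sup v\leq t\sup u+\kappa$, so $0\leq(1-2t)u\leq\kappa$. Hence $(1-t)(u-v)=(1-2t)u+[tu-(1-t)v]$ lies in $[-\kappa,2\kappa]$, and we take $\lambda=1$.
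\end{proof}

\noindent The bound $|tu-(1-t)v|\leq\kappa$ and the inequality $\sup v\geq\sup u$ are preserved when functions of any sign are replaced by their positive parts $u^+$ and $v^+$. We use this below.

\subsection*{Proof of Theorem~\ref{thm:root}}

\emph{Part (a).} Take $t$ and $b$ from Lemmas~\ref{lem:compatible} and~\ref{lem:key}. Posteriors average to $p$, so
\begin{equation}\label{eq:values}
t\,I_V(E,p)-(1-t)\,I_S(E,p)=\sum_sP(s)\,\psi_{t,b}(q_s)-\psi_{t,b}(p),
\end{equation}
which is at most $28\sqrt\eps$ in absolute value. Since $L(S)\geq L(V)$, Lemma~\ref{lem:select} gives $\lambda$. An experiment that maximizes $I_S$ on a menu maximizes $\lambda I_S$, which gives the bound on the loss.

For the acting rule, fix $q$ and draw an arc from $a$ to $c\neq a$ if $W(a,q)\geq W(c,q)-\eps$ for every $W\in\cV_\eps$. By Lemma~\ref{lem:compatible}, every two actions are joined by an arc in at least one direction. The set given by the theorem of Chv\'atal and Lov\'asz is therefore a single action $\pi(q)$, and it is within $2\eps$ of every action for every $W\in\cV_\eps$.

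\emph{Part (b).} Use the payoff functions of Section~\ref{sec:example}, with $Q$ the simplex and all payoffs stated net of $1/2$. The value of acting is $0$ at the prior. It is $\alpha$ and $0$ at the scan's posteriors $(1,0,0)$ and $(0,\frac12,\frac12)$, and it is $2\beta/3$ at the usage check's posteriors $(\frac13,\frac23,0)$ and $(\frac13,0,\frac23)$. The tests are thus worth $\alpha/3$ and $2\beta/3$.

Let $y$ be the probability that the file is not malicious, so that deleting yields $D=\alpha(1-y)-y/2$. Consider the rule that prefers deleting to either other action exactly when $D\geq0$, and that prefers keeping to archiving exactly when the file is at least as likely to be critical as routine. It is exactly right for $V_{\alpha,0}$. It is also $2\alpha\beta$-accurate for $V_{\alpha,\beta}$ at every belief. Indeed, keeping and archiving are ranked correctly and have payoffs in $[-\beta y,\beta y]$. If $D\geq0$, then $y\leq2\alpha$, and deleting loses at most $\beta y\leq2\alpha\beta$. If $D<0$, not deleting loses at most $\min\{0,\alpha-y/2\}+\beta y\leq2\alpha\beta$, because $\beta\leq1/2$.

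Let $\alpha=\sqrt{\eps/2}$ and let this rule give the record. Then $V_{\alpha,0}$ and $V_{\alpha,\alpha}$ belong to $\cV_\eps$. The first prefers the scan by $\alpha/3$ and the second prefers the usage check by $\alpha/3$. Every randomized choice loses at least $\alpha/6\geq\sqrt\eps/9$ for one of them.

\emph{Part (c).} Let $V=V_{\eps,1/2}$ and $S=V_{\eps,\eps/4}$, which is a strict convex combination of $V$ and $V_{\eps,0}$. If at some belief $S$ weakly prefers $a$ to $b$ while $V$ strictly prefers $b$, then $V_{\eps,0}$ strictly prefers $a$. The rule of part (b), with $\alpha=\eps$, then chooses $a$, and that rule is $\eps$-accurate for $V$. The objective $S$ values the scan at $\eps/3$ and the usage check at $\eps/6$, so it runs the scan and loses $1/3-\eps/3$.\qed

\subsection*{Proof of Proposition~\ref{prop:lottery}}

The proof of Lemma~\ref{lem:compatible} applies to pairs of lotteries. So whenever two lotteries \emph{tie} at a belief, meaning that $w$ vanishes between them, their residual there is at most $\eps$ in absolute value.

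Choose $b,b'\in A$ and $x_0\in Q$ to maximize $w_{bb'}(x_0)$, and call the maximum $R$. Under $V+S$, the action $b$ is best and $b'$ is worst at $x_0$. By \eqref{eq:contract}, some $\theta\in[-1,1]$ has $|r_{bb'}(x_0)|\leq\eps$. Every lottery $\sigma$ ties at $x_0$ with a lottery over $b$ and $b'$, so $|r_{\sigma b}(x_0)|\leq2\eps$.

Fix $q$, let $c$ maximize $(V+S)(\cdot,q)$, and let $G=w_{cb}(q)\in[0,R]$. If $G=0$, then $|r_{cb}(q)|\leq\eps$. Otherwise let $\sigma$ put probability $1/2$ on $c$, probability $G/(4R)$ on $b'$ and the rest on $b$. Then $u=w_{\sigma b}(q)$ lies in $[G/4,3G/4]$, and $v=-w_{\sigma b}(x_0)$ is at least $G/4$. The lottery $\sigma$ ties with $b$ at $(vq+ux_0)/(u+v)$, so
\[
|r_{\sigma b}(q)|\leq\frac{(u+v)\eps+2u\eps}{v}\leq10\eps.
\]
At $q$, the lottery $\sigma$ ties with the one that puts probability $u/G$ on $c$ and the rest on $b$. Hence $(u/G)|r_{cb}(q)|\leq11\eps$, and $|r_{cb}(q)|\leq44\eps$. As in Step~3 of Lemma~\ref{lem:key}, now with $\gamma=0$, we obtain $|\psi_{t,b}|\leq45\eps$. Equation \eqref{eq:values} and Lemma~\ref{lem:select} give the bound $360\eps$.

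For the lower bound, every record is $\eps$-accurate for both $\eps V_{1/2,0}$ and $\eps V_{1/2,1/2}$, which prefer different tests by $\eps/6$.\qed

\subsection*{Proof of Theorem~\ref{thm:count}}

\begin{lemma}\label{lem:bisect}
From at most $k+2$ comparisons that are $\eps$-accurate for $V$, one obtains an answer to a given question that is $(\eps+2^{1-k})$-accurate for $V$.
\end{lemma}

\begin{proof}
Ask at both ends of the segment. A choice that is $\eps$-accurate at two beliefs is $\eps$-accurate between them, so we are done if the same action is chosen twice. Otherwise bisect $k$ times, always retaining the half at whose ends the choices differ. Outside the final interval, name the action chosen at the two ends of the relevant side. On the final interval the payoff difference varies by at most $2^{1-k}$, so either action may be named.
\end{proof}

\paragraph{The panel.} Both procedures draw $n$ independent posteriors from each experiment. Together with $p$, these form a list $q_1,\dots,q_N$ with $N=mn+1$ and $q_N=p$. Let $a_i=\pi(q_i)$, and write $\avg_E$ for the average over the indices $j$ drawn from $E$. Call the panel \emph{balanced} if, for every $E$ on the menu and every $i$,
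\begin{equation}\label{eq:balance}
\bigl|\avg_EV^*(q_j)-V^*(p)-I_V(E,p)\bigr|\leq\delta,\qquad\bigl|\avg_EV(a_i,q_j)-V(a_i,p)\bigr|\leq\delta.
\end{equation}
Conditional on $q_i$, the terms $V(a_i,q_j)$ with $j\neq i$ are independent with mean $V(a_i,p)$, and the term $j=i$ moves an average by at most $1/n$. Hoeffding's inequality and a union bound over the $m(N+1)$ conditions show that the panel is balanced with probability at least $1-\delta$, for some $n$ of order $\delta^{-2}\log(m/\delta)$.

A \emph{table} is a matrix with entries in $[0,1]$ whose rows are labeled by actions and whose columns are labeled by beliefs. We regard it as a payoff function whose states are the columns and whose range is the simplex over them, so that Lemmas~\ref{lem:compatible} to~\ref{lem:key} apply. The \emph{true table} has the entries $V(a,q)$. If a procedure meets an empty set of feasible tables, it selects an arbitrary experiment.

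\medskip
\emph{Part (a).} Let $\eps'=\eps+\delta^2$. Obtain $\eps'$-accurate answers for all pairs of the $a_i$ and all segments between two of the $q_j$, using $O(N^4\log(1/\delta))$ comparisons. Call an $N\times N$ table $T$ \emph{feasible} if these answers are $\eps'$-accurate for it and every row satisfies $|\avg_ET(i,j)-T(i,N)|\leq\delta$ for every $E$. Let
\[
J_T(E)=\avg_E\max_iT(i,j)-\max_iT(i,N).
\]
Choose a feasible $T$ and an experiment $E$ that jointly maximize $J_T(E)$, and select $E$.

If the panel is balanced, the true table $T_0$ is feasible. Its column maxima are within $\eps$ of the $V^*(q_j)$, so $J_{T_0}^+$ is within $\delta+\eps$ of $I_V(\cdot,p)$. Lemmas~\ref{lem:compatible} and~\ref{lem:key} and the constraint on row $b$ give $|tJ_{T_0}-(1-t)J_T|\leq28\sqrt{\eps'}+\delta$. By Lemma~\ref{lem:select}, applied to the positive parts, the loss is at most $8(28\sqrt{\eps'}+\delta)+2(\delta+\eps)$. Unbalanced panels add at most $\delta$ to the expected loss.

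\medskip
\emph{Part (b).} Set
\[
\rho=\frac\delta N,\qquad h=\frac{\delta\rho}{2N},\qquad\gamma=\frac{\rho h}{N},\qquad\zeta=\frac{\rho\gamma^2}{12},
\]
so that $\zeta\leq\gamma\leq\rho$. For $C$ large, $\eps\leq\zeta/2$, and Lemma~\ref{lem:bisect} yields a $\zeta$-accurate answer to any question from $O(\log(m/\delta))$ comparisons.

\emph{Step 1: the origin.} Draw $\xi_1,\dots,\xi_N$ independently and uniformly from $[0,1]$, and let $\Xi=\sum_j\xi_j$ and $x=\sum_j\xi_jq_j/\Xi$. Compare $a_1,\dots,a_N$ in turn at $x$, retaining the chosen action each time, and let $b$ be the last one retained. Then $V(b,x)\geq\max_iV(a_i,x)-N\eps$. Let $G_i=V(a_i,q_i)-V(b,q_i)$. We show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:isolate}
G_i\leq\rho+\frac\Xi h\bigl[V(b,x)-V(a_i,x)\bigr]\qquad\text{for every }i.
\end{equation}

Let $F(\xi)=\max_k\sum_j\xi_jV(a_k,q_j)$, and let $\Lambda_i=F(\xi+h\mathbf e_i)+F(\xi-h\mathbf e_i)-2F(\xi)\geq0$, where $\mathbf e_i$ is the $i$th unit vector. As a function of $\xi_i$, $F$ is convex and piecewise linear with slopes in $[0,1]$. It is thus an affine function plus a nonnegative combination of hinges $(\xi_i-s)^+$ with total weight at most one. The second difference of a hinge is a tent of area $h^2$, so $\E\Lambda_i\leq h^2$. By Markov's inequality, with probability at least $1-\delta$ every $\Lambda_i$ is at most $Nh^2/\delta=h\rho/2$. On the other hand,
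\[
F(\xi+h\mathbf e_i)\geq\Xi V(a_i,x)+hV(a_i,q_i),\qquad F(\xi-h\mathbf e_i)\geq\Xi V(b,x)-hV(b,q_i),
\]
and $F(\xi)\leq\Xi V(b,x)+N^2\eps$. Hence $hG_i\leq\Lambda_i+2N^2\eps+\Xi[V(b,x)-V(a_i,x)]$. Since $2N^2\eps\leq h\rho/2$, this gives \eqref{eq:isolate}. We assume from now on that \eqref{eq:isolate} holds and that the panel is balanced.

\emph{Step 2: weighing two gains.} To \emph{weigh} $i$ against $j\neq i$, consider tables with rows $b,a_i,a_j$ and columns $x,q_i,q_j$. Obtain $\zeta$-accurate answers to the nine questions formed by two rows and two columns. Call a table $T$ feasible if these answers are $\zeta$-accurate for it and if, for $k=i,j$, row $a_k$ is within $\zeta$ of the best in column $q_k$ and \eqref{eq:isolate} holds for $k$ with $T$ in place of $V$. The feasible set is compact and convex and contains the true table. Write $G_k^T=T(a_k,q_k)-T(b,q_k)$, choose a feasible $T$ to maximize $\max\{G_i^T,G_j^T\}$, and return $y_k=(G_k^T)^+$. We claim that there is $\lambda\in[0,1]$ with
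\begin{equation}\label{eq:weigh}
|G_k^+-\lambda y_k|\leq20\rho\qquad\text{for }k=i,j.
\end{equation}
Form $w$ and $d$ from the true table and $T$, which are $\zeta$-compatible. By \eqref{eq:residual} and Lemma~\ref{lem:select}, it suffices to find $\theta\in[-1,1]$ with $|r_{a_kb}(q_k)|\leq5\rho$ for $k=i,j$. We use two facts. For every $\theta\in[-1,1]$, \eqref{eq:contract} gives $|r|\leq2|w|+\zeta$. And the average of the two tables is feasible, so that in particular $w_{a_ku}(q_k)\geq-\zeta$ for every row $u$.

Suppose first that $w_{a_kb}(q_k)\leq2\rho$ for one of the indices, say $j$. Then $|r_{a_jb}(q_j)|\leq5\rho$ for every $\theta$, and by \eqref{eq:contract} we can choose $\theta$ so that $|r_{a_ib}(q_i)|\leq\zeta$.

Otherwise $w_{a_kb}(q_k)>2\rho>\gamma$ for both indices, and \eqref{eq:isolate} for the average table gives $w_{ba_k}(x)>\rho h/\Xi\geq\gamma$. Lemma~\ref{lem:pair} then applies to both pairs $\{a_k,b\}$, with an error of at most $\tau=3\zeta/\gamma=\rho\gamma/4$. If $w_{a_ja_i}(q_j)\leq\gamma$, take $\theta=\theta_{a_ib}$. Then $|r_{a_ib}|\leq\tau$ and
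\[
|r_{a_jb}(q_j)|\leq|r_{a_ja_i}(q_j)|+\tau\leq2\gamma+\zeta+\tau\leq5\rho.
\]
The case $w_{a_ia_j}(q_i)\leq\gamma$ is symmetric.

In the remaining case, each row of the average table exceeds both others by more than $\gamma$ in its own column, the column of $b$ being $x$. Lemma~\ref{lem:pair} applies to all three pairs. Number the rows $1,2,3$ so that $\theta_{13}$ is the median of the three coefficients, and take $\theta=\theta_{13}$. From $r_{12}+r_{23}=r_{13}$,
\[
\bigl|(\theta_{12}-\theta)w_{12}+(\theta_{23}-\theta)w_{23}\bigr|\leq3\tau.
\]
In the column of row $2$ we have $w_{12}<-\gamma$ and $w_{23}>\gamma$. The two coefficients have weakly opposite signs, so the terms do not cancel, and each coefficient is at most $3\tau/\gamma$ in absolute value. Every residual is therefore at most $\tau+3\tau/\gamma\leq\rho$ in absolute value. This proves \eqref{eq:weigh}.

\emph{Step 3: the unit.} Weigh the indices $1,\dots,N$ in turn, each time retaining an index with the larger returned number, and let $j^*$ be the last one retained. By \eqref{eq:weigh}, each round gives up at most $40\rho$, so $U=G_{j^*}^+$ satisfies $U\geq\max_iG_i^+-40\delta$. Now weigh each $i\neq j^*$ against $j^*$. Let $\ell_i=y_i/y_{j^*}$ if $y_i<y_{j^*}$, let $\ell_i=1$ otherwise, and let $\ell_{j^*}=1$. In the first case \eqref{eq:weigh} gives $|G_i^+-\ell_iU|\leq40\rho$, and in the second $U-40\rho\leq G_i^+\leq U+40\delta$. Thus $|G_i^+-\ell_iU|\leq40\delta$ for every $i$.

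\emph{Step 4: the choice.} Select an experiment with the largest $\avg_E\ell_j$. Each $G_j^+$ is within $\eps\leq\delta$ of $V^*(q_j)-V(b,q_j)$. Because $b$ is one of the $a_i$, \eqref{eq:balance} applies to it, and so $U\avg_E\ell_j$ is within $43\delta$ of $I_V(E,p)+V^*(p)-V(b,p)$. The loss is therefore at most $86\delta$, and the two excluded events add at most $2\delta$ in expectation. The procedure uses fewer than $N$ comparisons in Step~1 and fewer than $2N$ weighings, or $O(m\delta^{-2}\log^2(m/\delta))$ comparisons in all. Running it with $\delta/88$ in place of $\delta$ proves part (b).

\medskip
\emph{Part (c).} Let $\Omega=\{1,\dots,n\}^m$ with $n\geq7$, let $p$ be uniform, let $E_k$ reveal $\omega_k$, and let $X$ be the set of the $mn$ posteriors. One action, declining, pays $2/3$. For each $k$ and $i$, the action $a_{ki}$ pays $2/3+z_{ki}(\mathbf 1\{\omega_k=i\}-2/3)$, where $z_{ki}\in\{1/2,1\}$. At a belief in $Q$, two distinct events $\{\omega_k=i\}$ have probabilities that sum to at most $1+2/n<4/3$. So at most one $a_{ki}$ is as good as declining, and the optimal decisions on $Q$ do not depend on $z$. Fix an optimal $\pi$. We have $I_V(E_k,p)=\sum_iz_{ki}/(3n)$.

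Let a procedure pose at most $H$ comparisons, with ties broken in a fixed way, and strengthen it by revealing the numbers $z_{ki}$ of the actions in each comparison. Let $\Delta=25\delta\leq1/4$. Under $P_0$, the $z_{ki}$ are independent and equal $1$ with probability $1/2$. Under $P_k$, this probability is $1/2+\Delta$ for the numbers with first index $k$. Let $H_k$ count the distinct numbers with first index $k$ that are revealed, so that $\sum_kH_k\leq2H$. By the chain rule, the Kullback--Leibler divergence of the transcript under $P_0$ from that under $P_k$ is $-\frac12\log(1-4\Delta^2)\,\E_0H_k\leq4\Delta^2\,\E_0H_k$. The inequalities of Pinsker and Jensen give
\[
\frac1m\sum_kP_k(E_k\text{ is selected})\leq\frac1m+2\Delta\sqrt{H/m},
\]
which is at most $3/4$ if $H\leq m/(64\Delta^2)$. Under $P_k$, the advantage of $E_k$ over each other experiment converges in probability to $\Delta/6$ as $n\to\infty$. The expected loss, averaged over $k$ and $z$, is then at least $\Delta/24-o(1)$, which exceeds $\delta$ for large $n$.\qed

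\subsection*{Proof of Theorem~\ref{thm:train}}

\emph{Step 1: from the sample to the population.} By Chernoff's bounds, $V$ fails to fit more than $2\eta n$ observations with probability at most $e^{-\eta n/3}$. A payoff function whose probability of not fitting an observation exceeds $4\eta$ fits all but at most $2\eta n$ of them with probability at most $e^{-\eta n/2}$. For $C$ large, it follows that with probability at least $1-\eta$ we have $\bar L(S)\geq\bar L(V)$ and each of $V$ and $S$ fails to fit with probability at most $4\eta$. The complementary event adds at most $\eta$ to the expected loss. Fix such an $S$.

\emph{Step 2: a panel without errors.} Let $N=\lfloor(40\eta)^{-1/4}\rfloor$. We may assume that $N\geq2$, since otherwise the bound exceeds one for $C$ large. As a thought experiment, draw $q_1,\dots,q_N$ independently from $\mu$, and for all $i<j$ and $k<l$ draw an answer to the question with actions $\pi(q_i),\pi(q_j)$ and segment $[q_k,q_l]$. Each of these questions, of which there are at most $N^4/4$, is distributed as the question in an observation conditional on one of the six pairs of indices. Its answer thus fails to be $\eps$-accurate for $V$ with probability at most $24\eta$, and likewise for $S$. With probability at least $1-12\eta N^4-8\eta N\geq1/2$, all the answers, and $\pi$ at every $q_j$, are $\eps$-accurate for both.

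On this event, apply Lemmas~\ref{lem:compatible} and~\ref{lem:key} to the actions $\pi(q_i)$ and the convex hull of the $q_j$. Restricting the actions lowers $V^*(q_j)$ and $S^*(q_j)$ by at most $\eps$, and rounding $t$ to the nearest multiple of $1/N$ changes \eqref{eq:psi} by at most $1/N$. So there are $t\in\{0,1/N,\dots,1\}$ and an index $k$ such that, with $\psi$ defined from all of $A$,
\begin{equation}\label{eq:panel}
|\psi_{t,\pi(q_k)}(q_j)|\leq\kappa\quad\text{for every }j,\qquad\text{where }\kappa=14\sqrt\eps+\eps+1/N.
\end{equation}

\emph{Step 3: compression.} Let $\varphi=\log(4N(N+1))/(N-1)$, and call a pair $(t,b)$ \emph{bad} if $\mu\{|\psi_{t,b}|>\kappa\}>\varphi$. Fix $t$ and $k$ and condition on $q_k$. If $(t,\pi(q_k))$ is bad, the other $N-1$ beliefs all satisfy \eqref{eq:panel} with probability at most $e^{-\varphi(N-1)}$. Summing over $t$ and $k$, the probability that \eqref{eq:panel} holds for some bad pair is at most $1/4$. By Step~2, some pair $(t,b)$ is therefore not bad, and it has $\E_\mu|\psi_{t,b}|\leq\kappa+\varphi$.

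\emph{Step 4: optimism.} For each $(p,M)$ let $Z=\sum_{E\in M}\sum_sP(s)|\psi_{t,b}(q_s)|$, so that $\E Z\leq m(\kappa+\varphi)$. Since $M$ contains an uninformative experiment, \eqref{eq:values} gives $|tI_V-(1-t)I_S|\leq Z$ on $M$. Let $\mathcal D$ be the AI's expected loss, which is at most $\bar L(V)$. An experiment that maximizes $I_S$ comes within $2Z$ of maximizing $tI_V$, so $t\mathcal D\leq2\,\E Z$. If $t\geq1/2$, this gives $\mathcal D\leq4\,\E Z$. If $t<1/2$, we use
\[
(1-t)\bar L(V)\leq(1-t)\bar L(S)\leq t\bigl(\bar L(V)-\mathcal D\bigr)+\E Z,
\]
which gives $(1-t)\mathcal D\leq t\mathcal D+(1-2t)\bar L(V)\leq\E Z$. In both cases $\mathcal D\leq4m(\kappa+\varphi)$, which is of the stated order.\qed

\end{document}
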